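# Doubly-Robust Off-Policy Evaluation when the Correct Model Depends on the State

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly-robust (DR) off-policy estimator is unbiased if, at each state, either the logging policy model or the value function model is correct. It need not be the same model everywhere. We ask whether this property survives when the parameters of the two models must be estimated, and we determine the minimax rate up to constants. With $n$ trajectories, $S$ states and $m=\min(n,S)$, the minimax root mean squared error is of order
$$n^{-1/2}+\min\{1,\ S^{2/3}m^{1/6}/n\}$$
for contextual bandits, and of order
$$n^{-1/2}+\min\{1,\ S^{3/4}m^{1/8}/n\}$$
for Markov decision processes of any fixed horizon $T\ge2$. Uniformly consistent evaluation is thus possible exactly when $S=o(n^{5/4})$ and $S=o(n^{7/6})$, respectively. Both ranges are polynomially wider than the range $S=o(n\log n)$ available without models. A new estimator, `DRStatewise`, attains both rates. The lower bounds hold even if the parameter is known to be one of two given values.

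## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data collected by a different logging policy. DR estimators do this with two models, one for the logging policy and one for the value function (Dudík et al., 2011; Jiang and Li, 2016). Lee and Paik (2024) study the case where both are unknown. Their estimator, `DRUnknown`, fits the logging parameter $\phi$ by maximum likelihood and the value parameter $\beta$ by minimizing the asymptotic variance. Their guarantees assume that one of the two models is correct at every state.

The DR formula itself requires less. Its bias is a sum over states of the product of the two model errors, so it vanishes if each state has at least one correct model. Human decision data, which motivate estimating the logging policy, can plausibly have this form. A clinician may follow a simple protocol for some patients and depart from it for others whose outcomes are easy to predict. The log does not say which patients are which.

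We ask whether $(\phi,\beta)$ can be estimated in a way that preserves this *statewise* robustness. Neither model can be fitted separately, because each is wrong on an unknown set of states.

Our contributions are the following.

- We show that `DRUnknown`, and every other DR estimator using the maximum likelihood estimator (MLE) of $\phi$, can be inconsistent under statewise correctness with only two states.
- We propose `DRStatewise`, which fits both parameters from repeated visits to the same state. It uses triples of visits in contextual bandits (CB) and quadruples in reinforcement learning (RL). It can be consistent when most logged states appear only once.
- We prove matching lower bounds for all sample sizes and numbers of states, with no logarithmic gaps.
- We find that the exponent changes exactly once with the horizon. Two steps are polynomially harder than one, and further steps affect only the constant.

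## 2 Problem Setup

### 2.1 Markov Decision Processes

We consider a Markov decision process (MDP) with $S$ states, $K$ actions, horizon $T$, discount $\gamma\in(0,1]$ and rewards in $[-1,1]$. The initial distribution, transitions and reward distributions are unknown. The target policy $\pi$ is known. Its value is $V^\pi=\mathbb E_\pi\sum_{t=0}^{T-1}\gamma^tr_t$, and its action-value function at time $t$ is $Q^t(x,a)$. CB is the case $T=1$.

### 2.2 Off-Policy Evaluation under Statewise Correctness

We observe $n$ independent trajectories $\{(x_t,a_t,r_t)\}_{t=0}^{T-1}$ from an unknown logging policy $\mu(a|x)$. Write $p_t(x)=\mathbb P_\mu(x_t=x)$ and $\Delta_{a,t}=\mathbf 1\{a_t=a\}$.

We are given models $\hat\mu(a|x;\phi)$ and $\widehat Q(t,x,a;\beta)$, where $\theta=(\phi,\beta)$ ranges over a compact set $\Theta\subset[-1,1]^d$.

**Assumption 1 (Overlap).** For all $x,a,\phi$, we have $\mu(a|x)\ge\epsilon$ and $\hat\mu(a|x;\phi)\ge\epsilon$.

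**Assumption 2 (Regular Models).** We have $|\widehat Q|\le T$, and both models are $L$-Lipschitz in $\theta$ at every $(t,x,a)$.

**Assumption 3 (Statewise Correctness).** There is an unknown $\theta^*=(\phi^*,\beta^*)\in\Theta$ such that, for all $(t,x,a)$ with $p_t(x)>0$,
$$\bigl[\hat\mu(a|x;\phi^*)-\mu(a|x)\bigr]\bigl[\widehat Q(t,x,a;\beta^*)-Q^t(x,a)\bigr]=0.\tag{1}$$

Assumption 3 holds whenever either model is correctly specified in the usual sense. It places no structure on the set where each factor vanishes.

For given $\pi$ and models, let $\mathcal P$ be the class of MDPs and logging policies satisfying these assumptions. We measure an estimator by its largest mean squared error (MSE) over $\mathcal P$. Throughout, $m=\min(n,S)$, and
$$\delta(n,S)=\frac1{\sqrt n}+\min\Bigl\{1,\frac{S^{1-1/k}m^{1/(2k)}}{n}\Bigr\},\qquad k=\begin{cases}3,&T=1,\\4,&T\ge2.\end{cases}$$

## 3 Previous Methods for Off-Policy Evaluation

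### 3.1 Doubly-Robust Methods with Estimated Models

Cao et al. (2009), Farajtabar et al. (2018) and Lee and Paik (2024) fit the value model to reduce variance when the logging policy is known or correctly modeled. Sequentially doubly robust methods allow the correct model to change with the time step (Luedtke et al., 2017; Rotnitzky et al., 2017).

The closest observation to our question is Remark 2 of Luedtke et al. They note that the DR remainder vanishes when different nuisance estimates are consistent on different histories. This presupposes estimates with that property, and the usual fitting methods do not supply them.

**Proposition 1 (Failure of Likelihood-Based Fitting).** *There is a two-state contextual bandit satisfying Assumptions 1–3 with $V^\pi=1/4$ on which the DR estimator with the MLE $\hat\phi$ converges to $1/5$, whatever estimator $\hat\beta$ is used.*

### 3.2 Methods for Large Discrete State Spaces

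Without models, Zeng et al. (2024) prove a root-MSE lower bound of order $n^{-1/2}+S/(n\log n)$ for $T=1$ and $S\lesssim n\log n$. Tan and Syrgkanis (2026) report a matching estimator. Zeng et al. also obtain faster rates under homogeneous treatment effects, an assumption different from (1).

Our techniques owe most to the conditional independence tester of Canonne et al. (2018). They use a statistic of degree four in the samples from each bin. Their lower bound matches moments by finite differences and adds heavy bins as noise. We borrow these three devices, and our RL exponents also appear in their sample complexity.

Their lower bound does not apply here. In testing, one hypothesis violates the constraint, whereas both of our hypotheses must satisfy (1). This makes our CB rate polynomially faster than their exponents suggest, and it requires a new construction for RL.

## 4 Proposed Method: `DRStatewise`

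The estimator has three stages. It first replaces the logging policy by a known one at frequently visited states. It then fits $\theta$ from repeated visits. Finally, it applies the ordinary DR formula to held-out trajectories.

### 4.1 Removing Frequent States

We splice logged trajectories, as in Fonteneau et al. (2010) and Mandel et al. (2016). Split the data into $T+2$ folds of size $n_0=\lfloor n/(T+2)\rfloor$: a pilot fold, a main fold, and one reserve fold for each $t$. Put
$$\Lambda=\log^2n,\qquad N=\lfloor\epsilon^{T+1}n_0/4\rfloor.$$
Call $(t,x)$ *heavy* if at least $\Lambda$ pilot trajectories have $x_t=x$.

Take $N$ trajectories from the main fold. For $t=0,\dots,T-1$ in order, do the following to each trajectory for which $(t,x_t)$ is heavy.

1. Draw an action $a$ uniformly.
2. Find the first unused trajectory in reserve fold $t$ that takes action $a$ in state $x_t$ at time $t$.
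3. Replace everything from $a_t$ onward by the corresponding part of that trajectory.

If step 2 ever fails, or if $N<2$, the estimator returns $0$.

Let $\mu'_t(\cdot|x)$ be uniform at heavy pairs and equal to $\mu(\cdot|x)$ elsewhere.

**Proposition 2 (Splicing).** *Let $S\le n^2$. One can construct $N$ trajectories that are i.i.d. from $\mu'$ given the pilot fold, such that the following hold with probability $1-O(1/n)$:*

1. *Splicing succeeds and returns exactly these trajectories.*
2. *Every non-heavy pair satisfies $n_0p_t(x)\le2\Lambda$.*

In the rest of this section, expectations are under $\mu'$ given the pilot fold, unless marked otherwise. Set $\hat\mu_t(a|x)=1/K$ at heavy pairs and $\hat\mu_t(a|x)=\hat\mu(a|x;\phi)$ elsewhere. Abbreviate $\widehat Q_t(x,a)=\widehat Q(t,x,a;\beta)$.

The DR recursion of Jiang and Li (2016) starts from $\psi_T=0$ and sets
$$Y_t=r_t+\gamma\psi_{t+1},\qquad\psi_{t,a}=\widehat Q_t(x_t,a)+\frac{\Delta_{a,t}}{\hat\mu_t(a|x_t)}\bigl(Y_t-\widehat Q_t(x_t,a)\bigr),\qquad\psi_t=\sum_a\pi(a|x_t)\psi_{t,a}.$$
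Let $\bar Q_t(x,a)=\mathbb E[Y_t\mid x_t=x,a_t=a]$, which depends on $\theta$. Define the local bias
$$b_t(x,a;\theta)=\Bigl(1-\frac{\mu'_t(a|x)}{\hat\mu_t(a|x)}\Bigr)\bigl(\widehat Q_t(x,a)-\bar Q_t(x,a)\bigr).$$

**Proposition 3 (Bias Decomposition).** *For every $\theta$,*
$$\mathbb E\psi_0(\theta)-V^\pi=\sum_{t=0}^{T-1}\gamma^t\,\mathbb E_\pi\,b_t(x_t,a_t;\theta).$$
*The local bias vanishes at heavy pairs for every $\theta$, and at all reachable pairs for $\theta=\theta^*$.*

It therefore suffices to find a parameter with small local biases. We do not need to identify $\theta^*$ or decide which model is correct at any state.

### 4.2 `DRStatewise` for Contextual Bandits

For three observations with the same context, indexed by superscripts, define
$$h_3(\theta)=\sum_a\Delta^{(3)}_{a,0}\bigl(\psi^{(1)}_{0,a}-r_0^{(3)}\bigr)\bigl(\psi^{(2)}_{0,a}-r_0^{(3)}\bigr).$$
The first two visits each give a DR prediction of the reward at the third. Multiplying their prediction errors removes the variance of the predictions from the expectation. What remains is the squared bias and the reward variance, and the latter does not depend on $\theta$.

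### 4.3 `DRStatewise` for Reinforcement Learning

In RL the reward is replaced by $Y_t$, whose variance does depend on $\theta$. This is a form of the double-sampling problem (Baird, 1995). We handle it with one more visit. For four trajectories with $x_t=x$, define
$$h_4(\theta)=\sum_a\ \prod_{i=1,2}\Bigl(1-\frac{\Delta^{(i)}_{a,t}}{\hat\mu_t(a|x)}\Bigr)\prod_{i=3,4}\Delta^{(i)}_{a,t}\bigl(\widehat Q_t(x,a)-Y_t^{(i)}\bigr).$$

**Proposition 4 (Means of the Kernels).** *For independent trajectories conditioned on $x_t=x$,*
$$\mathbb Eh_4(\theta)=\sum_a\mu'_t(a|x)^2\,b_t(x,a;\theta)^2.$$
*If $T=1$, then also*
$$\mathbb Eh_3(\theta)=\sum_a\mu'_0(a|x)\bigl[b_0(x,a;\theta)^2+\operatorname{Var}(r_0\mid x,a)\bigr].$$

We can now define the estimator in both cases. Draw $N'\sim\mathrm{Poisson}(N/4)$, and return $0$ if $N'>N/2$. Let $N_{t,x}$ count the trajectories with $x_t=x$ among the first $N'$ spliced ones. When $N_{t,x}\ge k$, let $h_k^{t,x}$ be the kernel evaluated on the first $k$ of them. Set
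$$\hat\theta\in\arg\min_{\theta\in\Theta}\mathcal L(\theta),\qquad\mathcal L(\theta)=\sum_{(t,x):\,N_{t,x}\ge k}h_k^{t,x}(\theta).$$
The estimate $\widehat V$ is the average of $\psi_0(\hat\theta)$ over the last $\lfloor N/2\rfloor$ spliced trajectories, clipped to $[-T,T]$.

## 5 Theoretical Properties

**Theorem 5 (Upper Bound).** *There is a constant $C=C(T,K,\epsilon,L,d)$ such that, for all $n$, $S$, target policies and models as in Section 2,*
$$\sup_{\mathcal P}\mathbb E(\widehat V-V^\pi)^2\le C\,\delta(n,S)^2.$$

**Theorem 6 (Lower Bound).** *Let $T\ge1$, $\gamma\in(0,1]$ and $S\ge4$. There are a target policy and models with $K=2$, $\epsilon=1/10$, $L=1$ and $d=T+1$ such that, for every $n$ and every estimator $\widetilde V$,*
$$\sup_{\mathcal P}\mathbb E(\widetilde V-V^\pi)^2\ge c\,\delta(n,S)^2,$$
*where $c>0$ depends only on $\gamma$. This remains true if $\theta^*$ is known to be one of two given values.*

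The theorems give the following sharp thresholds for worst-case models.

| Setting | MSE is $O(1/n)$ iff | MSE tends to zero iff |
|---|---|---|
| CB without models (Section 3.2) | $S=O(\sqrt n\log n)$ | $S=o(n\log n)$ |
| CB, statewise correct models | $S=O(n^{3/5})$ | $S=o(n^{5/4})$ |
| RL, statewise correct models | $S=O(n^{4/7})$ | $S=o(n^{7/6})$ |

If $\theta^*$ is known, the ordinary DR estimator has MSE $O(1/n)$ for every $S$. A single unknown bit of $\theta^*$ therefore already incurs the full cost. Letting $S\to\infty$ in Theorem 6 shows that on an infinite state space no estimator is uniformly consistent under (1) alone.

The two rates differ for the following reason. In CB, instances satisfying (1) with different parameters can agree on pairs of visits, but $h_3$ separates them on triples. In RL, a small group of states can lead to successors whose values are themselves ambiguous. These states can cancel the evidence in all triples, while their successors are visited too rarely to expose the cancellation.

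Statewise robustness can also be added to an existing estimator without changing its usual asymptotic distribution.

**Corollary 7 (Protecting an Existing Estimator).** *Let $\widehat V_0$ be any estimator, such as `DRUnknown`, and let $1\le\omega_n\to\infty$. Let $\widehat V_1$ be the point nearest to $\widehat V_0$ in the interval $\widehat V\pm\omega_n\delta(n,S)$. Then $\widehat V_1$ has MSE $O(\omega_n^2\delta(n,S)^2)$ on $\mathcal P$. Along any sequence in $\mathcal P$ for which $\widehat V_0-V^\pi=O_p(n^{-1/2})$, we have $\mathbb P(\widehat V_1=\widehat V_0)\to1$.*

## 6 Conclusion

Estimating the parameters of a DR estimator weakens its statewise robustness by an amount that we have determined up to constants. What survives is still polynomially better than model-free evaluation. Three visits to a state govern the optimal rate in bandits, and four govern it at every longer fixed horizon.

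## Appendix A Missing Proofs

### A.1 Proof of Proposition 1

Let the actions be $0$ and $1$, and let $\pi$ always choose $1$. The two contexts have probabilities $(1/4,3/4)$. Action $1$ has logging probabilities $(1/5,3/5)$ and mean rewards $(1/2,1/6)$. Action $0$ has reward zero. Thus $V^\pi=1/4$.

Take $\hat\mu(1|x;\phi)=\phi\in[1/10,9/10]$ and $\widehat Q(x,a;\beta)=\beta a$. Then (1) holds at $(\phi,\beta)=(1/5,1/6)$.

With probability tending to one, $\hat\phi=n^{-1}\sum_ia^{(i)}$. The DR estimator then equals
$$\hat\beta+\frac1{n\hat\phi}\sum_ia^{(i)}(r^{(i)}-\hat\beta)=\frac{\sum_ia^{(i)}r^{(i)}}{\sum_ia^{(i)}}\ \xrightarrow{p}\ \frac{1/10}{1/2}=\frac15.\qquad\square$$

### A.2 Proof of Proposition 2

For each $(t,x,a)$, the continuations found in reserve fold $t$ can be realized as the initial segment of an infinite i.i.d. list of $\mu$-continuations from $(t,x,a)$. The lists are independent of each other and of the pilot and main folds. Run the splicing with these infinite lists.

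In round $t$, distinct entries are assigned by a rule that uses only the current states and the newly drawn actions. By the Markov property and induction, the trajectories after round $t$ are therefore i.i.d., following $\mu'$ through time $t$ and $\mu$ afterward. The actual procedure agrees with this one unless a finite list runs out.

Let $p'_t$ and $p^\pi_t$ be the state distributions under $\mu'$ and $\pi$. Both $\mu$ and $\mu'$ give every action probability at least $\epsilon$, so
$$p'_t\le\epsilon^{-T}p_t,\qquad p^\pi_t\le\epsilon^{-T}p'_t.\tag{2}$$

By Chernoff bounds, with probability at least $1-TSe^{-\Lambda/6}$, every heavy pair has $n_0p_t(x)\ge\Lambda/2$ and every other pair has $n_0p_t(x)\le2\Lambda$. Fix such a pilot fold, a heavy pair and an action, and put $z=\epsilon n_0p_t(x)\ge\epsilon\Lambda/2$.

The length of the finite list is binomial with mean at least $z$. The number of requests is at most a binomial variable with mean $Np'_t(x)\le z/4$. Comparing both with $z/2$ shows that the list runs out with probability at most $2e^{-z/12}$. A union bound over at most $TKn^2$ lists gives $O(1/n)$. $\square$

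### A.3 Proof of Proposition 3

Taking the expectation over the action gives
$$\mathbb E[\psi_{t,a}\mid x_t=x]=\bar Q_t(x,a)+b_t(x,a;\theta).\tag{3}$$
Hence $\mathbb E[\psi_t\mid x_t=x]$ solves the Bellman equations of $\pi$ with reward $r_t+b_t(x_t,a_t;\theta)$. This proves the identity.

At heavy pairs $\hat\mu_t=\mu'_t$, so $b_t=0$. For $\theta^*$, use backward induction. If $b_s$ vanishes at reachable pairs for all $s>t$, then $\bar Q_t=Q^t$ at reachable pairs. Condition (1) then gives $b_t=0$ at those that are not heavy. $\square$

### A.4 Proof of Proposition 4

For each action, the four factors in $h_4$ are independent. The first two have mean $1-\mu'_t/\hat\mu_t$, and the last two have mean $\mu'_t(\widehat Q_t-\bar Q_t)$. This gives the first formula.

For $T=1$ we have $\bar Q_0=Q^0$. Condition on the third observation and apply (3) to the other two. This gives
$$\mathbb Eh_3=\sum_a\mu'_0(a|x)\,\mathbb E\bigl[(Q^0(x,a)+b_0(x,a;\theta)-r_0)^2\mid x,a\bigr],$$
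which is the second formula. $\square$

### A.5 Proof of Theorem 5

Constants may depend on $T,K,\epsilon,L,d$. Since the error is at most $2T$, we may assume that $n$ is large and $S\le n^2$.

By Proposition 2 and a Poisson tail bound, at a cost of $O(1/n)$ in MSE we may make the following simplifications. The pilot fold is fixed and satisfies part 2 of that proposition. The fitting sample consists of $N'$ i.i.d. trajectories from $\mu'$, with $N'$ untruncated. The evaluation sample is i.i.d. from $\mu'$ and independent of the fitting sample.

**Step 1: the fitted parameter.** For fixed $t$, the counts $N_{t,x}$ are independent Poisson variables with means $\lambda_{t,x}=Np'_t(x)/4$. Put
$$w_{t,x}=\mathbb P(N_{t,x}\ge k)\ge c\min(1,\lambda_{t,x}^k),\qquad D(\theta)=\sum_{t,x,a}w_{t,x}\,b_t(x,a;\theta)^2.$$
Propositions 3 and 4 give $\mathbb E\mathcal L(\theta)-\mathbb E\mathcal L(\theta^*)\ge\epsilon^2D(\theta)$. Since $\hat\theta$ minimizes $\mathcal L$,
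$$D(\hat\theta)\le2\epsilon^{-2}\sup_\theta|\mathcal L(\theta)-\mathbb E\mathcal L(\theta)|.$$

Fix $t$. By Poisson thinning, the summands of $\mathcal L$ for different $x$ are independent. They are bounded and Lipschitz in $\theta$, because they are polynomials in the bounded quantities $\widehat Q$ and $1/\hat\mu$. The number $U_t$ of states with $N_{t,x}\ge k$ has mean at most $m$.

Symmetrize with independent random signs. Given the data, the resulting process has sub-Gaussian increments with scale $C\sqrt{U_t}\|\theta-\theta'\|$, and its standard deviation at any fixed $\theta$ is at most $C\sqrt{U_t}$. Dudley's entropy bound on $\Theta\subset[-1,1]^d$ bounds its expected absolute supremum by $C\sqrt{U_t}$. Summing over $t$ and applying Jensen's inequality yields
$$\mathbb ED(\hat\theta)\le C\sqrt m.\tag{4}$$

**Step 2: the bias.** By Proposition 3 and (2),
$$|\mathbb E\psi_0(\theta)-V^\pi|\le\frac Cn\sum_{t,x,a}\lambda_{t,x}|b_t(x,a;\theta)|.$$

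For terms with $\lambda_{t,x}\le1$, boundedness of $b_t$ gives $\lambda_{t,x}|b_t|\le C(w_{t,x}b_t^2)^{1/k}$. By Hölder's inequality these terms sum to at most $CS^{1-1/k}D(\theta)^{1/k}$.

There are at most $Cm$ terms with $\lambda_{t,x}>1$, and each has $w_{t,x}\ge c$. Those at heavy pairs vanish. The others have $\lambda_{t,x}\le n_0p_t(x)/16\le\Lambda$. By the Cauchy–Schwarz inequality they sum to at most $C\Lambda\sqrt{mD(\theta)}$.

**Step 3: the MSE.** Given $\hat\theta$, the held-out average has variance $O(1/n)$, and clipping cannot increase its error. By (4) and Jensen's inequality,
$$\mathbb E(\widehat V-V^\pi)^2\le\frac Cn+\frac C{n^2}\bigl(S^{2-2/k}m^{1/k}+\Lambda^2m^{3/2}\bigr).$$
If $m\le\sqrt n$, then $\Lambda^2m^{3/2}\le Cn$. Otherwise $\Lambda^2\le Cm^{1/6}$, so $\Lambda^2m^{3/2}\le Cm^{5/3}\le CS^{2-2/k}m^{1/k}$. Together with the trivial bound $4T^2$, this proves the theorem. $\square$

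### A.6 Proof of Theorem 6

#### A.6.1 Common construction

The actions are $0$ and $1$, and $\pi$ always chooses $1$. There are three *public* states $x_\circ,x_+,x_-$. At these, the logging policy is uniform, and either action gives reward $0,+1,-1$ respectively and leads to $x_\circ$. At every other state, action $0$ gives reward $0$ and leads to $x_\circ$.

The logging model is uniform at public states and has $\hat\mu(1|x;\phi)=\phi\in[1/10,9/10]$ elsewhere. The value model is $\widehat Q(t,x,a;\beta)=\beta_ta$ with $\beta\in[-1,1]^T$. Condition (1) then says that each non-public state reachable at time $t$ has $\mu(1|x)=\phi^*$ or $Q^t(x,1)=\beta^*_t$.

A *leaf of type $(u,y)$* has $\mu(1|x)=u$. Action $1$ gives reward $\pm1$ with mean $y/u$ and leads to $x_\circ$. A visit has three possible outcomes, with probabilities $1-u$ and $(u\pm y)/2$. These are affine in $u$.

We use two distributions for $u$:
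$$\nu_1=\tfrac14\delta_{1/5}+\tfrac34\delta_{3/5},\qquad\nu_2=\tfrac34\delta_{2/5}+\tfrac14\delta_{4/5}.$$
For a polynomial $f$ of degree at most three with cubic coefficient $f_3$, direct calculation gives
$$\int f\,d(\nu_1-\nu_2)=-\frac{3f_3}{250},\qquad\int\frac{d\nu_1}u=\frac52,\qquad\int\frac{d\nu_2}u=\frac{35}{16}.\tag{5}$$
Put $\phi_j=j/5$ and $q_j(y)=5y/(j+2)$. Each atom $u$ of $\nu_j$ satisfies
$$u=\phi_j\quad\text{or}\quad y/u=q_j(y).\tag{6}$$

For the term $n^{-1/2}$, start every trajectory at one leaf, of type $(1/5,0)$ or $(1/5,n^{-1/2}/10)$. Both satisfy (1) with $\phi^*=\phi_1$. The values differ by $n^{-1/2}/2$, and the $\chi^2$ divergence per trajectory is $1/(20n)$. Le Cam's two-point bound gives MSE at least $c/n$.

For the other term we may now assume that $n$ is large and $S\ge\sqrt n$, since otherwise $\delta(n,S)=O(n^{-1/2})$. By leaving states unused, we may also assume $S\le n^{(2k-1)/(2k-2)}$. For a small absolute constant $c_0\le1$, set
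$$G=\lfloor S/10^5\rfloor,\qquad\alpha=\frac m{2S},\qquad\lambda=c_0\Bigl(\frac m{S^2}\Bigr)^{1/(2k)}.$$
Then
$$c_0S^{2/3}\le S\lambda\le n,\qquad\lambda\le S^{-1/(2k)},\qquad S\lambda^{2k}/\alpha=2c_0^{2k}.\tag{7}$$
It suffices to prove an MSE lower bound of order $(S\lambda/n)^2$.

A *cell* consists of a starting state, possibly some private successor states, and an intensity $\xi\in(0,1]$. Let $v$ be the value of its starting state under $\pi$. Its *record* is the sequence of $\mathrm{Poisson}(\xi)$ logged trajectories from that state. In a record we erase the names of non-public states, keeping only which visits were to the same state. We also omit the uniform actions at public states.

**Lemma 8 (Reduction to One Cell).** *Let $\Pi_1,\Pi_2$ be distributions on cells with the same law of $\xi$. Suppose all cells from $\Pi_j$ satisfy overlap and (1) with one parameter $\theta_j$. Let $P_j$ be the law of the record under $\Pi_j$. Suppose that $n\ge20$ and:*

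1. *$G\,\mathbb E\xi\le n$, and the expected number of states in $G$ cells is at most $(S-3)/100$ under each $\Pi_j$.*
2. *$G\,H^2\le1/100$, where $H^2=\sum_\omega\bigl(\sqrt{P_1(\omega)}-\sqrt{P_2(\omega)}\bigr)^2$.*
3. *$\Gamma:=G\,|\mathbb E_1\xi v-\mathbb E_2\xi v|\ge120\sqrt S$.*

*Then every estimator has worst-case MSE at least $0.4\,(\Gamma/(12n))^2$.*

*Proof.* Draw $G$ independent cells from $\Pi_j$, and give $x_\circ$ intensity $2n$. Normalize the intensities by their sum $W$ to obtain the initial distribution. By Markov's inequality, the cells contain at most $S-3$ states with probability at least $0.99$. On that event, name their states by a uniformly random injection. This gives a member of $\mathcal P$ with $V^\pi=\sum_i\xi_iv_i/W$.

Let $\bar V_j=G\,\mathbb E_j[\xi v]/\mathbb EW$. Since $2n\le\mathbb EW\le3n$, we have $|\bar V_1-\bar V_2|\ge\Gamma/(3n)$. The variable $\sum_i\xi_iv_i-W\bar V_j$ has mean zero and variance at most $4S$. By Chebyshev's inequality, with probability at least $0.99$,
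$$|V^\pi-\bar V_j|\le10\sqrt S/n\le\Gamma/(12n).$$

The $G$ records suffice to simulate the dataset. Add $\mathrm{Poisson}(2n)$ trajectories from $x_\circ$, name the visited states at random, fill in the public actions, shuffle, and keep the first $n$ trajectories. There are at least $n$ with probability at least $0.99$. Given this event and the instance, they are i.i.d. from the instance.

Apply an estimator to the simulated data and choose the nearer $\bar V_j$. Outside the three exceptional events, this test is correct whenever the estimation error is below $\Gamma/(12n)$. By condition 2, the total variation distance between $P_1^{\otimes G}$ and $P_2^{\otimes G}$ is at most $0.1$. So the test errs with probability at least $0.45$ for some $j$. Hence, on some instance, the estimation error is at least $\Gamma/(12n)$ with probability at least $0.4$. $\square$

#### A.6.2 Contextual bandits

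Here $k=3$, and each cell is a single leaf. Under $\Pi_j$:

- With probability $\alpha$, it has intensity $1$ and type $(1/5,1/40)$.
- Otherwise, it has intensity $\lambda$ and type $(u,1/10)$ with $u\sim\nu_j$.

Let $\theta_j=(\phi_j,q_j(1/10))$. Leaves of the second kind satisfy (1) by (6). Leaves of the first kind satisfy it for both parameters, because $u=\phi_1$ and their value is $1/8=q_2(1/10)$.

There are $3^\ell$ records of length $\ell$. Leaves of the first kind give each of them probability at least $\alpha e^{-1}20^{-\ell}/\ell!$. By (5), $P_1$ and $P_2$ agree on records with $\ell\le2$. On each longer record they differ by at most $\lambda^\ell/\ell!$. Thus
$$H^2\le\sum_\omega\frac{(P_1(\omega)-P_2(\omega))^2}{P_1(\omega)}\le\frac e\alpha\sum_{\ell\ge3}\frac{(60\lambda^2)^\ell}{\ell!}\le\frac{C\lambda^6}\alpha.$$

By (7), conditions 1 and 2 of Lemma 8 hold for small $c_0$. By (5), $\Gamma=G(1-\alpha)\lambda/32\ge cS\lambda$, so condition 3 holds for large $n$. This proves the theorem for $T=1$.

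#### A.6.3 Reinforcement learning

Here $k=4$. All $O(\cdot)$ constants below are absolute.

A *root of type $(u,y,\zeta)$* has $\mu(1|x)=u$ and reward zero. Action $1$ leads to $x_\pm$ with probabilities $(u-\zeta\pm y)/(2u)$. With probability $\zeta/u$ it leads to a uniformly chosen private leaf. The four outcomes of a visit to the root have probabilities
$$1-u,\qquad(u-\zeta+y)/2,\qquad(u-\zeta-y)/2,\qquad\zeta.\tag{8}$$
If its leaves have average value $\bar v$, the root has value $\gamma(y+\zeta\bar v)/u$.

Put $B_j=q_j(3/400)$, so $B_1=1/80$ and $B_2=3/320$. The parameter $\theta_j$ has $\phi=\phi_j$, $\beta_0=\gamma B_j$, $\beta_1=q_j(1/10)$, and all other coordinates zero. Set
$$M=72,\qquad\eta=\lambda^{4/3},\qquad\tau=\lambda^{1/9},\qquad J=4\lceil1/\eta\rceil,\qquad\kappa=1-\alpha-(M+1)\eta.$$
Let $c_1,\dots,c_{M+1}$ solve the Vandermonde system $\sum_ic_ii^\ell=\mathbf 1\{\ell=3\}$ for $0\le\ell\le M$. Put $s_i=\frac35\kappa\eta e^{i\tau-\lambda}c_i=O(\eta)$. Since $\eta^2\tau^3=\lambda^3$,
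$$\eta\sum_{i=1}^{M+1}s_ie^{-i\tau}(i\tau)^\ell=\tfrac35\kappa e^{-\lambda}\lambda^3\,\mathbf 1\{\ell=3\},\qquad0\le\ell\le M.\tag{9}$$

The prior $\Pi_j$ has three kinds of cell.

- **Noise**, with probability $\alpha$. The intensity is $1$. The root has type $(1/5,-17/1600,1/10)$ and $M$ leaves of type $(1/5,1/40)$.
- **Signal**, with probability $\kappa$. The intensity is $\lambda$. The root has type $(u,3/400,0)$ with $u\sim\nu_j$, and no leaves.
- **Mask $i$**, with probability $\eta$ for each $i=1,\dots,M+1$. The intensity is $i\tau$. There are $J$ leaves of types $(u',1/10)$, and the empirical distribution of $u'$ is exactly $\nu_j$. The root has $\zeta=1/10$, and its $(u,y)$ is drawn from the following table.

| Prior | $u$ | $y$ | Probability |
|---|---|---|---|
| $\Pi_1$ | $1/5$ | $-1/50-s_iB_2$ | $(1+10s_i)/2$ |
| $\Pi_1$ | $2/5+s_i$ | $-1/50+s_iB_1$ | $(1-10s_i)/2$ |
| $\Pi_2$ | $1/5-s_i$ | $-1/50-s_iB_2$ | $1/2$ |
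| $\Pi_2$ | $2/5$ | $-1/50+s_iB_1$ | $1/2$ |

For large $n$, all probabilities are valid, all intensities are at most $1$, overlap holds and $\kappa\ge1/3$.

**Step 1: statewise correctness.** The leaves satisfy (1) as in A.6.2, and signal roots satisfy it by (6). A noise root has $u=\phi_1$ and value $5\gamma(-17/1600+1/80)=\gamma B_2$, so it satisfies (1) for both parameters.

For mask roots, the first and last rows of the table have $u=\phi_j$. By (5), the leaves have average value $1/4$ under $\Pi_1$ and $7/32$ under $\Pi_2$. The two middle rows therefore have value $\gamma B_j$, because
$$-\tfrac1{50}+s_iB_1+\tfrac1{40}=B_1\bigl(\tfrac25+s_i\bigr),\qquad-\tfrac1{50}-s_iB_2+\tfrac7{320}=B_2\bigl(\tfrac15-s_i\bigr).$$

**Step 2: the leaves of a mask.** Fix a record $\omega$ of length $\ell\le M$. Given a cell, its probability is
$$e^{-\xi}\frac{\xi^\ell}{\ell!}\,F_\omega(u,y,\zeta)\,R_\omega.$$
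Here $F_\omega$ is a product of $\ell$ factors from (8). The factor $R_\omega$ is the probability of the leaf outcomes and of the partition of leaf visits by leaf. It equals $1$ if no leaf is visited. Write $R_{\omega,j}$ for its value in a mask under $\Pi_j$. We claim that
$$R_{\omega,1}-R_{\omega,2}=O(J^{-2})=O(\eta^2).\tag{10}$$

Suppose $\ell_1$ trajectories visit leaves and form $\ell_2$ blocks. Let $g_p(z)$ be the probability of the outcomes in block $p$ at leaf $z$. This is a polynomial in that leaf's $u'$, of degree at most the block size. With independent uniform leaves $z_1,\dots,z_{\ell_2}$,
$$R_{\omega,j}=J^{\ell_2-\ell_1}\,\mathbb E\Bigl[\mathbf 1\{z_1,\dots,z_{\ell_2}\text{ are distinct}\}\prod_pg_p(z_p)\Bigr].$$

- If $\ell_2\le\ell_1-2$, this is at most $J^{-2}$.
- If $\ell_2=\ell_1-1$, dropping the indicator changes it by $O(J^{-2})$.
- If $\ell_2=\ell_1$, replace the indicator by $1-\sum_{p<p'}\mathbf 1\{z_p=z_{p'}\}$. This changes it by $O(J^{-2})$, since the two expressions differ only when at least two pairs coincide.

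In the last two cases, the remaining expression involves only moments of $\nu_j$ of order at most two. These agree by (5), which proves (10).

**Step 3: cancellation on triples.** Put $f_\omega(u)=F_\omega(u,-1/50,1/10)$, and define
$$\mathcal Df=\tfrac12\bigl[f'(\tfrac15)+f'(\tfrac25)\bigr]-5\bigl[f(\tfrac25)-f(\tfrac15)\bigr].$$
This functional vanishes on $1,u,u^2$, and $\mathcal D(u^3)=1/50$. A first-order expansion of the table shows that the means of $F_\omega$ in mask $i$ under $\Pi_1$ and $\Pi_2$ differ by $s_i\mathcal Df_\omega+O(\eta^2)$.

Noise cells contribute equally under the two priors. Using (9), (10) and $\eta^3=\lambda^4$, we obtain
$$\ell!\,[P_1(\omega)-P_2(\omega)]=\kappa e^{-\lambda}\Bigl[\lambda^\ell\!\int F_\omega\bigl(u,\tfrac3{400},0\bigr)\,d(\nu_1-\nu_2)+\tfrac35\lambda^3R_{\omega,1}\,\mathcal Df_\omega\,\mathbf 1\{\ell=3\}\Bigr]+O(\lambda^4).$$
The bracket is $O(\lambda^4)$ in every case:

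- If $\ell\le2$, it is zero by (5).
- If $\ell\ge4$, only the first term remains, and it is $O(\lambda^4)$.
- If $\ell=3$ and a leaf is visited, then $F_\omega$ has a factor $\zeta$. The integral is zero, and $f_\omega$ has degree at most two. Both terms vanish.
- If $\ell=3$ and no leaf is visited, then $R_{\omega,1}=1$. By (8), the cubic coefficient $f_3$ of $F_\omega$ in $u$ does not depend on $(y,\zeta)$. The bracket equals $\lambda^3f_3\bigl(-\frac3{250}+\frac35\cdot\frac1{50}\bigr)=0$.

Thus $|P_1(\omega)-P_2(\omega)|=O(\lambda^4)$ for every record of length at most $M$.

**Step 4: applying Lemma 8.** There are finitely many such records, and a noise cell gives each a fixed positive probability. Hence $P_1(\omega)\ge c\alpha$ for all of them, and together they contribute $O(\lambda^8/\alpha)$ to $H^2$.

For longer records use $(\sqrt{P_1}-\sqrt{P_2})^2\le|P_1-P_2|$. Only signal and mask cells contribute to this difference. Their intensities are $O(\tau)$, so they produce more than $M$ trajectories with probability $O(\tau^{M+1})$. Since $\tau\le S^{-1/72}$ by (7),
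$$G\,H^2\le CS\lambda^8/\alpha+CS\tau^{73}\le2Cc_0^8+CS^{-1/72}.$$
This gives condition 2 for small $c_0$ and large $n$.

A cell has on average at most $1+\alpha M+(M+1)\eta J\le621$ states. Its mean intensity is at most $\alpha+\lambda+(M+1)\eta$. Condition 1 follows from (7) and the choice of $G$.

Finally, masks contribute $O(\eta)=o(\lambda)$ to $\mathbb E_j\xi v$. By (5),
$$\Gamma=G\Bigl|\kappa\lambda\gamma\cdot\frac3{400}\cdot\frac5{16}+O(\eta)\Bigr|\ge c\gamma S\lambda$$
for $n$ large in terms of $\gamma$. Condition 3 follows from (7), and Lemma 8 gives MSE at least $c\gamma^2(S\lambda/n)^2$. Every instance used satisfies (1) with $\theta_1$ or $\theta_2$. $\square$

### A.7 Proof of Corollary 7

We have $|\widehat V_1-V^\pi|\le|\widehat V-V^\pi|+\omega_n\delta(n,S)$, so Theorem 5 gives the MSE bound. If $\widehat V_0-V^\pi=O_p(n^{-1/2})$, then $\widehat V_0-\widehat V=O_p(\delta(n,S))$. Hence $\widehat V_0$ lies in the interval with probability tending to one. $\square$

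## Appendix B Limitations

The rates are sharp in $n$ and $S$ for fixed horizon, number of actions, overlap and model dimension. We have not optimized the dependence on these quantities, and the upper-bound constant is exponential in $T$. The lower bound concerns worst-case models, so particular models or structured sets of correctly modeled states may allow faster rates. The criterion $\mathcal L$ can be nonconvex, and splicing discards a constant fraction of the data. `DRStatewise` is designed to establish the optimal rate, and we report no experiments on its practical performance.
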